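# An Exponential Lower Bound on SDP Relaxations of an Extended Trust Region Subproblem with a General Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonconvex quadratic over the hollow ball $r\le\|x\|\le R$ intersected with a second-order cone constraint $\|Jx-c\|\le b^Tx-a$. This problem can be solved to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. We prove that semidefinite programming (SDP) relaxations cannot match this. Suppose that the cone cuts the outer sphere and that $J^TJ$ differs from every multiple of the identity by a matrix of rank at least 80. Then every SDP relaxation that is $\varepsilon$-accurate for all objectives has size at least $\varepsilon^{-1/600}$ for small $\varepsilon$, whatever auxiliary variables it uses. Thus the size grows exponentially in the number of correct digits, even though the feasible set is fixed. The same bound holds for an explicit two trust region subproblem in 37 variables and for the product of two balls of dimension at least 40.

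## 1 Introduction

The *trust region subproblem* (TRS) asks for the minimum of a quadratic function over a Euclidean ball. Although nonconvex, it is equivalent to a small semidefinite program (SDP) [19], and a long line of work asks how much of this survives when constraints are added. We consider the extended TRS

$$
\min\ \{\,x^THx+2g^Tx \ :\ r\le\|x\|\le R,\ \ \|Jx-c\|\le b^Tx-a\,\}, \tag{1}
$$

where $x\in\mathbb R^n$ and $0\le r\le R$. Eltved and Burer [9] developed cuts for the case $J=I$, in which the two norms have the same Hessian. They identify this assumption as a limitation and propose extending their approach to arbitrary $J$. The case $r=0$, $b=0$ is the *two trust region subproblem* (TTRS) of Celis, Dennis and Tapia [8]. For every $J$, Bienstock's algorithm [3] solves (1) to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. It is natural to hope for a convex relaxation of comparable size.

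Write $\mathcal F$ for the feasible set, and let

$$
\mathcal G:=\operatorname{conv}\{(x,xx^T):x\in\mathcal F\}.
$$

Then (1) is the minimization of $H\bullet X+2g^Tx$ over $\mathcal G$. An *SDP relaxation of size $N$* is a set

$$
\mathcal R=\{\pi(z):\mathcal A(z)\succeq0\}\supseteq\mathcal G, \tag{2}
$$

where $z$ has any finite dimension, $\pi$ is affine, and $\mathcal A$ is an affine map into the space $\mathbb S^N$ of symmetric $N\times N$ matrices. Several linear, second-order cone (SOC) and semidefinite constraints are combined block-diagonally, and linear equations are free. The data of (2) may depend on $\mathcal F$ in any way, but not on the objective. We call $\mathcal R$ *$\varepsilon$-accurate* if its optimal value is within $\varepsilon$ of the minimum over $\mathcal F$ whenever the entries of $H$ and $g$ lie in $[-1,1]$. We use the same terms for any compact $\mathcal F$.

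The standard relaxations all have the form (2). They include the Shor relaxation and its strengthenings by SOCRLT constraints [21, 6], Kronecker-product constraints [1] and Lorentz-separability constraints [7]. By duality, they also include the relaxation enforcing all cuts of [9]. Exact relaxations are known in special cases. In particular, Kelly, Ouyang and Yang [13] and Burer [5] obtained them when $J=I$, $r=0$, and either $b=0$ or $c=0$.

Exactness is more than a polynomial-time method needs. For example, a disk has no exact linear formulation, but it has $\varepsilon$-accurate ones of size $O(\log(1/\varepsilon))$ [2]. The computationally relevant question is therefore whether (1) has $\varepsilon$-accurate SDP relaxations of size polynomial in $n$ and $\log(1/\varepsilon)$.

We show that it does not. Suppose that the SOC constraint holds strictly at one point of the sphere $\|x\|=R$ and fails at another, and that

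$$
\operatorname{rank}(J^TJ-\lambda I)\ge 80\quad\text{for every }\lambda\in\mathbb R. \tag{3}
$$

Our main result, Theorem 2, states that *every $\varepsilon$-accurate SDP relaxation then has size at least $\varepsilon^{-1/600}$ for all sufficiently small $\varepsilon$.* So the assumption in [9] reflects a real obstacle. When the cone cuts the sphere, compact SDP relaxations can exist only if $J^TJ$ is a multiple of the identity up to bounded rank.

The bound also rules out exact SDP relaxations of any size. We have not optimized the constants. A power of $1/\varepsilon$ is the correct form of the bound, since a fixed $\mathcal G$ can be approximated by polytopes with $\varepsilon^{-O(1)}$ facets.

The following instance is the model for all the others.

**Example 1.** Let $h=(\tau,s,w,\eta,\zeta,y)\in\mathbb R^{36}$, where $\tau,\eta\in\mathbb R^2$, $s,\zeta\in\mathbb R^{15}$ and $w,y\in\mathbb R$. Define

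$$
Q(h):=y+\tau^T\eta+s^T\zeta-w^2 .
$$

The constraints $\|x\|^2\le1$ and $\|x\|^2-Q(h)\le1$ on $x=(h_0,h)\in\mathbb R^{37}$ describe a ball and an ellipsoid. The lower bound $\varepsilon^{-1/600}$ holds for this TTRS.

To see the source of the difficulty, let both constraints of Example 1 be active, so that $Q(h)=0$. Fix a unit vector $\alpha\in\mathbb R^2$ and a small $\delta>0$, and restrict to points with $\zeta=0$ and $(y,\eta)=u\,(1+\delta,-\alpha)$ for a scalar $u$. The equation $Q(h)=0$ becomes

$$
u\,v=w^2,\qquad v:=1+\delta-\alpha^T\tau .
$$

By the self-duality of the SOC, which also underlies the cuts of [9], we have $v>0$. Hence $u\ge0$ on this set, and the natural proof uses the multiplier $1/v$. This multiplier has a sharp peak at $\tau=\alpha$, so no space of small dimension can approximate it for all $\alpha$. We prove that an accurate SDP relaxation of size $N$, however it is constructed, approximates many of these multipliers within one space of dimension at most $N^2$.

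The closest earlier work is of two kinds. Scheiderer [20] proved that certain convex semialgebraic sets have no exact SDP representation, by examining sums of squares at a generic point. Taylor expansions of Gram factors at a generic point are also used in [18], and inequalities valid only on a face are used in [17] to obstruct Lasserre relaxations. These results concern exactness, and they do not give bounds in terms of $\varepsilon$.

Quantitative bounds go back to Lee, Raghavendra and Steurer [15]; see [10, 14] for recent work. Those bounds concern NP-hard problems in growing dimension. We borrow the use of a generic point from [20], and the idea of placing a small instance at random inside a larger one from [15].

In Section 2, we derive the valid inequalities and record how a relaxation must certify them. In Section 3, we convert arbitrary certificates into sums of squares of polynomials of bounded degree. Section 4 proves the lower bound, Section 5 applies it to (1) and to a related problem, and Section 6 lists open questions.

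## 2 Valid Inequalities and Their Certificates

For a quadratic function $q$, let $\|q\|$ be the largest absolute entry of its symmetric coefficient matrix, including the linear and constant parts. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes a positive constant that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on the fixed set $\mathcal F$.

With $Q$ as in Example 1, define the *model set*

$$
\mathcal F_0:=\{h\in\mathbb R^{36}:\|h\|\le1,\ Q(h)=0\}.
$$

We say that a compact set $\mathcal F\subseteq\mathbb R^n$ *contains the model* if there are an affine map $\varphi:\mathbb R^n\to\mathbb R^{36}$ and a quadratic function $f$, nonnegative on $\mathcal F$, such that:

- (a) every $h\in\mathcal F_0$ equals $\varphi(x)$ for some $x\in\mathcal F$ with $f(x)=0$;
- (b) $\|\varphi(x)\|^2\le1+C\sqrt{f(x)}$ and $|Q(\varphi(x))|\le C\sqrt{f(x)}$ for all $x\in\mathcal F$.

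Example 1 contains the model: take $\varphi(x)=h$, and let $f$ be the sum of the two constraint slacks.

### 2.1 Certificates

Our first proposition is an approximate version of the factorization theorem for SDP lifts [11], with a normalization in the spirit of [4].

**Proposition 1.** *Suppose $\mathcal F$ contains the model and has an $\varepsilon$-accurate SDP relaxation of size less than $N$, where $0<\varepsilon\le1$. Then there is a smooth map $B:\mathbb R^{36}\to\mathbb S^N$, with $B(h)\succeq0$ and $\operatorname{tr}B(h)\le N$ on $\mathcal F_0$, that has the following property. For each quadratic $q$ nonnegative on $\mathcal F_0$, there is $A\succeq0$ with*

$$
\operatorname{tr}A\le C\|q\|,\qquad |A\bullet B(h)-q(h)|\le C\sqrt\varepsilon\,\|q\|\quad\text{for all }h\in\mathcal F_0. \tag{4}
$$

*Proof.* We first claim that $\varphi(x)$ is within $C\sqrt{f(x)}$ of $\mathcal F_0$ for every $x\in\mathcal F$. Adjust the coordinate $y$ of $\varphi(x)$ to obtain a point $h'$ with $Q(h')=0$. Then multiply its coordinate $y$ by $\lambda^2$ and its other coordinates by $\lambda:=1/\max\{1,\|h'\|\}$. The result lies in $\mathcal F_0$, and by (b) each step moves the point by at most $C\sqrt{f(x)}$.

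Choose a finite $\sqrt\varepsilon$-net $\{h^i\}$ of $\mathcal F_0$. Let $x^i$ correspond to $h^i$ as in (a), and let $z^i$ be a feasible point of (2) with $\pi(z^i)=(x^i,x^i(x^i)^T)$. Restrict $z$ to the affine hull $Z$ of the $z^i$, and restrict $\mathcal A(z)$ to the sum of the ranges of the $\mathcal A(z^i)$. This does not change which points of $Z$ are feasible, and the centroid of the $z^i$ becomes strictly feasible.

Let $\bar z$ maximize $\det\mathcal A(z)$ over $\operatorname{conv}\{z^i\}$. After a congruence, $\mathcal A(\bar z)=I$. Append a constant diagonal entry 1 to $\mathcal A$. Its order is now at most $N$, and first-order optimality of $\bar z$ gives $\operatorname{tr}\mathcal A(z^i)\le N$ for all $i$.

Now let $q\ge0$ on $\mathcal F_0$, and assume $\|q\|=1$. By the claim, $q(\varphi(x))\ge-C\sqrt{f(x)}$ on $\mathcal F$. Hence

$$
\tilde q(x):=q(\varphi(x))+C\left(\sqrt\varepsilon+f(x)/\sqrt\varepsilon\right)
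$$

is nonnegative on $\mathcal F$, and $\|\tilde q\|=O(1/\sqrt\varepsilon)$. By accuracy, the linearization of $\tilde q+\varepsilon\|\tilde q\|$ is nonnegative on $\mathcal R$. Composing it with $\pi$ gives an affine function $\ell$ on $Z$ that is nonnegative wherever $\mathcal A(z)\succeq0$. Moreover, $\ell(z^i)=q(h^i)+O(\sqrt\varepsilon)$.

By strong duality, $\ell(z)=A\bullet\mathcal A(z)$ on $Z$ for some $A\succeq0$, where the appended entry absorbs the nonnegative constant term. Also $\operatorname{tr}A=\ell(\bar z)\le\max_i\ell(z^i)\le C$.

Finally, take smooth functions $\chi_i\ge0$ that sum to 1 on $\mathcal F_0$, with $\chi_i$ supported within $2\sqrt\varepsilon$ of $h^i$. Set $B(h):=\sum_i\chi_i(h)\mathcal A(z^i)$, and pad $A$ and $B$ with zeros to order $N$. ∎

The proposition gives no useful bound on the derivatives of $B$. Overcoming this is the task of Section 3.

### 2.2 The inequalities

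Fix $0<\delta\le1/2$. From here through Section 4, we use scaled coordinates and write

$$
h=(\tau,\ \delta s,\ \delta w,\ \delta^2\eta,\ \delta\zeta,\ \delta^2y).
$$

The norm $\|q\|$ still refers to $q$ as a function of $h$. On $\mathcal F_0$, the scaled coordinates satisfy

$$
\|\tau\|\le1,\qquad\|s\|\le\delta^{-1},\qquad y=w^2-\tau^T\eta-s^T\zeta. \tag{5}
$$

Put $Y:=(w,\eta,\zeta)\in\mathbb R^{18}$, and let $h(\tau,s,Y)$ be the point whose coordinate $y$ is determined by (5).

Our inequalities depend on a vector $d\in\mathbb R^{15}$, a matrix $S\in\mathbb R^{2\times15}$, a skew-symmetric matrix $T\in\mathbb R^{15\times15}$, and an offset $Y_0=(w_0,\eta_0,\zeta_0)$. All their entries lie in $[-3,3]$. Define affine functions $\omega\in\mathbb R$, $\nu\in\mathbb R^2$ and $\xi\in\mathbb R^{15}$ of $h$ by

$$
Y=Y_0+Ks+\begin{pmatrix}\omega\\ \nu\\ 2\omega d-S^T\tau+\xi\end{pmatrix},
\qquad K:=\begin{pmatrix}d^T\\ S\\ dd^T+T\end{pmatrix}. \tag{6}
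$$

Since $s^TTs=0$, we have

$$
\begin{aligned}
w^2&=\omega^2+2\omega\,d^Ts+(d^Ts)^2+2w_0w-w_0^2,\\
\tau^T\eta&=\tau^T\nu+\tau^TSs+\eta_0^T\tau,\\
s^T\zeta&=s^T\xi+2\omega\,d^Ts+(d^Ts)^2-\tau^TSs+\zeta_0^Ts .
\end{aligned}
$$

Therefore the affine function

$$
u:=\frac{y-2w_0w+w_0^2+\eta_0^T\tau+\zeta_0^Ts}{1+\delta}
$$

satisfies

$$
(1+\delta)u=\omega^2-\tau^T\nu-s^T\xi\quad\text{on }\mathcal F_0. \tag{7}
$$

**Proposition 2.** *Let $\alpha\in\mathbb R^2$ be a unit vector, let $0<\mu\le1$, and put $v:=1+\delta-\alpha^T\tau$. The quadratic function*

$$
q_\alpha:=u+\mu+\frac{\|\nu+u\alpha\|^2+\|\xi\|^2}{\mu\delta^4}
$$

*is nonnegative on $\mathcal F_0$, and $\|q_\alpha\|\le C\mu^{-1}\delta^{-8}$. At each point of $\mathcal F_0$ with $\xi=0$ and $\nu=-\omega^2\alpha/v$, it equals $\omega^2/v+\mu$.*

*Proof.* By (7), $vu=\omega^2-\tau^T(\nu+u\alpha)-s^T\xi$. By (5), $v\ge\delta$, and so

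$$
u\ge-\delta^{-2}\|\nu+u\alpha\|-\delta^{-2}\|\xi\| .
$$

Applying $t\le\mu/2+t^2/\mu$ to both terms gives $q_\alpha\ge0$. The norm bound holds because $u$, $\nu$ and $\xi$ have coefficients $O(\delta^{-2})$ as functions of $h$. For the last statement, (7) gives $u=\omega^2/v$, and then $\nu+u\alpha=0$. ∎

For fixed $\tau$, the parabolas $\omega\mapsto(\omega,-\omega^2\alpha/v)$ have the same tangent at the origin for every $\alpha$. This is the property that we exploit in Section 4.

## 3 Regularizing the Certificates

### 3.1 Averaging

When $\xi=0$, equation (7) shows that $q_\alpha$ depends only on $(\tau,\omega,\nu)$. We may therefore average $B$ over $s$ without disturbing (4), and averaging preserves positive semidefiniteness. For $\|\tau\|=1-\delta$ and $(\omega,\nu)\in[-1,1]^3$, define

$$
P_\tau(\omega,\nu):=\int_{[0,1]^{15}}B\big(h(\tau,s,Y)\big)\,ds,
\quad\text{with $Y$ given by (6) for }\xi=0. \tag{8}
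$$

Whenever $Y$ lies in a fixed bounded set, $\|h(\tau,s,Y)\|^2\le(1-\delta)^2+C\delta^2$. So for small $\delta$ all the points in (8) belong to $\mathcal F_0$. Hence $P_\tau\succeq0$ and $\operatorname{tr}P_\tau\le N$.

We now choose the entries of $d$, $S$ and $Y_0$, and the entries of $T$ above the diagonal, independently and uniformly in $[-1,1]$. The next lemma is a variant of the classical smoothing estimate for the Radon transform [16]. As usual, $H^7$ is the Sobolev space of functions with seven derivatives in $L^2$.

**Lemma 1.** *Let $F$ be smooth and compactly supported on $[0,1]^{15}\times\mathbb R^{18}$, and put $F_K(Y):=\int F(s,Y+Ks)\,ds$. Then $\mathbb E\,\|F_K\|_{H^7}^2\le C\|F\|_{L^2}^2$.*

*Proof.* Let a hat denote the Fourier transform in $Y$, and fix a frequency $k=(k_1,k_2,k_3)\in\mathbb R\times\mathbb R^2\times\mathbb R^{15}$. Define

$$
\Psi(\theta):=\int e^{i\theta^Ts}\hat F(s,k)\,ds,\qquad \Gamma(k):=\int|\hat F(s,k)|^2\,ds .
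$$

Then $\hat F_K(k)=\Psi(K^Tk)$. By Plancherel's theorem, it suffices to prove

$$
\mathbb E\,|\Psi(K^Tk)|^2\le C(1+\|k\|)^{-14}\,\Gamma(k). \tag{9}
$$

Cauchy–Schwarz gives $|\Psi|^2\le\Gamma(k)$, so we may assume $\|k\|\ge1$. Plancherel's theorem bounds the integral of $|\Psi|^2$ over $\mathbb R^{15}$ by $C\,\Gamma(k)$. The same bound holds for its integral over any affine hyperplane. To see this, use Plancherel's theorem in the directions parallel to the hyperplane and Cauchy–Schwarz in the normal direction, in which $s$ has bounded range.

It remains to bound the density of

$$
K^Tk=(k_1+d^Tk_3)\,d+S^Tk_2-Tk_3 .
$$

We consider three cases.

First suppose $\|k_3\|\ge\|k\|/100$. Let $j$ index an entry of $k_3$ of largest absolute value, and condition on everything except the 14 variables $T_{ij}=-T_{ji}$ with $i\ne j$. Because $Tk_3\perp k_3$, the vector $K^Tk$ lies in a fixed hyperplane with normal $k_3$. Its coordinates other than the $j$th are independent and uniform on intervals of length $2|(k_3)_j|$. So its density on the hyperplane is at most $C\|k\|^{-14}$.

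Second, suppose $\|k_2\|\ge\|k\|/100$. Condition on everything except the row of $S$ corresponding to an entry of $k_2$ of largest absolute value. Then $K^Tk$ has density at most $C\|k\|^{-15}$ in $\mathbb R^{15}$.

In the remaining case, $|k_1|\ge0.9\|k\|$. The map $d\mapsto(d^Tk_3)d$ has Lipschitz constant at most $2\sqrt{15}\,\|k_3\|\le0.1\|k\|$ on $[-1,1]^{15}$. Thus, for fixed $S$ and $T$, the map $d\mapsto K^Tk$ expands distances by a factor of at least $0.8\|k\|$. Again the density is at most $C\|k\|^{-15}$.

In each case, (9) follows. ∎

**Lemma 2.** *Let $\delta$ be sufficiently small, and fix $\tau$ with $\|\tau\|=1-\delta$. With probability at least $9/10$, all fifth-order partial derivatives of $P_\tau$ have Frobenius norm at most $CN$ throughout $[-1,1]^3$.*

*Proof.* Fix a smooth, compactly supported $\chi:\mathbb R^{18}\to[0,1]$ that equals 1 at every $Y$ that can occur in (8). Let $F(s,Y):=\chi(Y)B(h(\tau,s,Y))$. For small $\delta$, we have $\|F(s,Y)\|_F\le N$ everywhere. Applying Lemma 1 to each entry and summing gives $\mathbb E\|F_K\|_{H^7}^2\le CN^2$. Furthermore,

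$$
P_\tau(\omega,\nu)=F_K\big(Y_0+(\omega,\ \nu,\ 2\omega d-S^T\tau)\big).
$$

The offset $Y_0$ has bounded density and is independent of $K$. So the chain rule and Fubini's theorem give $\mathbb E\|P_\tau\|^2_{H^7((-1,1)^3)}\le CN^2$. In dimension three, $H^7$ embeds continuously in the space of functions with five bounded continuous derivatives. Applying this entrywise and then using Markov's inequality proves the lemma. ∎

### 3.2 Polynomial square roots

A smooth positive semidefinite matrix function need not have a smooth square root. The next lemma shows that near most points it has a very accurate polynomial one. The lemma assumes nothing about the smallest eigenvalue, and the degree of the polynomial does not depend on $N$.

**Lemma 3.** *Let $N$ be sufficiently large. Suppose $P:[-1,1]^3\to\mathbb S^N$ is smooth, $P\succeq0$, $\operatorname{tr}P\le N$, and its fifth-order partial derivatives have Frobenius norm at most $CN$. Put $\rho:=N^{-55}$. Then, for at least nine tenths of the points $p_0\in[-\rho,\rho]^3$ by volume, there is a matrix polynomial $L$ of degree at most 274 such that*

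$$
\|P(p_0+p)-L(p)L(p)^T\|\le CN^{-274}\quad\text{whenever }\|p\|_\infty\le N^{-60}. \tag{10}
$$

*Proof.* Let $\tilde P$ be the fourth-order Taylor polynomial of $P$ at 0, plus a sufficiently large constant times $N\rho^5I=N^{-274}I$. On $[-2\rho,2\rho]^3$, we then have

$$
\tilde P\succ0,\qquad \|\tilde P-P\|\le CN^{-274},\qquad \operatorname{tr}\tilde P\le2N .
$$

The Cholesky factor $G$ in $\tilde P=GG^T$ has entries

$$
G_{ij}=\frac{\Delta_{ij}}{\sqrt{\Delta_{j-1,j-1}\,\Delta_{jj}}}\qquad(i\ge j). \tag{11}
$$

Here $\Delta_{00}:=1$, and $\Delta_{ij}$ is the minor of $\tilde P$ on rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Each minor is a polynomial of degree at most $4N$.

Consider any polynomial $\phi$ of degree at most $4N$, a coordinate direction $l$, and $\gamma>0$. On every line in direction $l$, we have

$$
|\partial_l\phi|\le(4N/\gamma)\,|\phi| \tag{12}
$$

outside a set of length at most $8N\gamma$. This is trivial if $\phi$ vanishes on the line. Otherwise, write $\partial_l\phi/\phi$ as a sum over the complex roots, and exclude the points within $\gamma$ of the real part of a root. By Fubini's theorem, (12) fails on a fraction at most $4N\gamma/\rho$ of $[-\rho,\rho]^3$.

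Apply (12) in all three directions to every $\Delta_{ij}$ and to all its partial derivatives of order less than 274. There are $O(N^2)$ such polynomials. Taking $\gamma=\rho/(CN^3)$ makes the total excluded fraction at most $1/10$. At each remaining point $p_0$, repeated use of (12) gives

$$
|\partial^\beta\Delta_{ij}(p_0)|\le\Lambda^{|\beta|}\,|\Delta_{ij}(p_0)|\quad(|\beta|\le274),
\qquad\Lambda:=4N/\gamma=O(N^{59}).
$$

Differentiating (11), we obtain $|\partial^\beta G_{ij}(p_0)|\le C\Lambda^{|\beta|}|G_{ij}(p_0)|$. Since $\|G(p_0)\|_F^2=\operatorname{tr}\tilde P(p_0)\le2N$, it follows that

$$
\|\partial^\beta G(p_0)\|_F\le C\sqrt N\,\Lambda^{|\beta|}\qquad(|\beta|\le274).
$$

Let $L(p)$ be the Taylor polynomial of $G(p_0+p)$ of order 274. The terms of $LL^T$ of degree at most 274 add up to $\tilde P(p_0+p)$. For $\|p\|_\infty\le N^{-60}$, the remaining terms have total norm at most $CN(\Lambda N^{-60})^{275}\le CN^{-274}$. This proves (10). ∎

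## 4 The Lower Bound

We now recover the multipliers $1/v$ from the certificates and compare dimensions.

**Theorem 1.** *Suppose the compact set $\mathcal F$ contains the model. For all sufficiently small $\varepsilon>0$, every $\varepsilon$-accurate SDP relaxation for $\mathcal F$ has size at least $\varepsilon^{-1/600}$.*

*Proof.* Suppose there is a smaller relaxation, and put $N:=\lfloor\varepsilon^{-1/548}\rfloor$. For small $\varepsilon$, the integer $N$ is large and exceeds the size of the relaxation. Let $B$ be given by Proposition 1, and note that $\sqrt\varepsilon\le N^{-274}$. Set

$$
m:=4N^2,\qquad\delta:=\frac1{8m^2},\qquad\mu:=N^{-121}.
$$

Let $\alpha_1,\dots,\alpha_m$ be equally spaced on the unit circle, and define

$$
\tau_j:=(1-\delta)\alpha_j,\qquad
v_{ij}:=1+\delta-\alpha_i^T\tau_j=2\delta+\tfrac{1-\delta}2\|\alpha_i-\alpha_j\|^2 .
$$

Thus $2\delta\le v_{ij}\le2$.

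*Step 1: a common generic point.* Choose $d,S,T,Y_0$ at random as in Section 3.1. Independently, choose $p_0=(\omega_0,\nu_0)$ uniformly in $[-N^{-55},N^{-55}]^3$. Call $j$ *good* if $P_{\tau_j}$ satisfies (10) at $p_0$ for some matrix polynomial $L_j$ of degree at most 274. By Lemmas 2 and 3, each $j$ is good with probability at least $0.81$. We may therefore fix an outcome in which at least $m/2=2N^2$ indices are good.

Replace $Y_0$ by $Y_0+(\omega_0,\nu_0,2\omega_0d)$. By (6), this translates $p_0$ to the origin for all $j$ at once. For each good $j$, we now have

$$
\|P_{\tau_j}(p)-L_j(p)L_j(p)^T\|\le CN^{-274}\quad\text{for }\|p\|_\infty\le N^{-60}. \tag{13}
$$

Define

$$
D_j:=\partial_\omega L_j(0)\,\partial_\omega L_j(0)^T\in\mathbb S^N .
$$

With these parameters, Proposition 2 provides nonnegative quadratics $q_{\alpha_i}$ with $\|q_{\alpha_i}\|\le CN^{121+32}=CN^{153}$. Let $A_i\succeq0$ be their certificates from Proposition 1.

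*Step 2: recovering the multipliers.* We claim that, for every $i$ and every good $j$,

$$
A_i\bullet D_j=\frac{1+O(N^{-1/2})}{v_{ij}}. \tag{14}
$$

Consider the parabola $p(\omega):=(\omega,-\omega^2\alpha_i/v_{ij})$ for $|\omega|\le N^{-60}$. Since $1/v_{ij}=O(N^4)$, it stays in the cube in (13). At every point entering the average $P_{\tau_j}(p(\omega))$, Proposition 2 gives $q_{\alpha_i}=\omega^2/v_{ij}+\mu$. Averaging (4) therefore yields

$$
A_i\bullet P_{\tau_j}(p(\omega))=\omega^2/v_{ij}+O(N^{-121}).
$$

Because $\operatorname{tr}A_i\le CN^{153}$, it follows from (13) that

$$
\|A_i^{1/2}L_j(p(\omega))\|_F^2=\omega^2/v_{ij}+O(N^{-121}).
$$

Rescale by setting

$$
\psi(t):=N^{60}\sqrt{v_{ij}}\;A_i^{1/2}L_j\big(p(N^{-60}t)\big)=\psi_0+\psi_1t+\psi_2t^2+\cdots .
$$

This is a matrix polynomial of degree at most 548, and

$$
\|\psi(t)\|_F^2=t^2+O(1/N)\quad\text{for }t\in[-1,1]. \tag{15}
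$$

By Lagrange interpolation, the coefficients of a polynomial of bounded degree, with values in any normed space, are at most a constant times its supremum on $[-1,1]$. Applied to $\psi$, this gives $\|\psi_2\|_F\le C$. Applied to the scalar polynomial $\|\psi(t)\|_F^2-t^2$, it gives

$$
\|\psi_1\|_F^2+2\,\psi_0\bullet\psi_2=1+O(1/N).
$$

Setting $t=0$ in (15) shows that $\|\psi_0\|_F=O(N^{-1/2})$. Hence $\|\psi_1\|_F^2=1+O(N^{-1/2})$.

The tangent $p'(0)=(1,0,0)$ does not depend on $i$. So $\psi_1=\sqrt{v_{ij}}\,A_i^{1/2}\partial_\omega L_j(0)$, and $\|\psi_1\|_F^2=v_{ij}\,A_i\bullet D_j$. This proves (14).

*Step 3: counting dimensions.* Consider the square matrix $(A_i\bullet D_j)$, with both indices ranging over the good indices. For large $N$, its entries lie between $1/(2v_{ij})$ and $3/(2v_{ij})$. Each diagonal entry is thus at least $1/(4\delta)=2m^2$.

If $i$ and $j$ are at cyclic distance $l\ge1$, then $\|\alpha_i-\alpha_j\|=2\sin(\pi l/m)\ge4l/m$, and so $v_{ij}\ge4l^2/m^2$. The off-diagonal entries in any row therefore sum to at most

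$$
2\sum_{l\ge1}\frac{3m^2}{8l^2}=\frac{\pi^2}{8}\,m^2<2m^2 .
$$

The matrix is strictly diagonally dominant, so its rank is at least $2N^2$. But its entries are inner products in $\mathbb S^N$, so its rank is at most $N(N+1)/2$. This is a contradiction. ∎

In particular, Theorem 1 proves the claim made in Example 1.

## 5 Applications

The model is not special. It appears near any point where a sphere crosses a quadric of sufficiently different shape, as the following lemma shows.

**Lemma 4.** *Let $f_1(x)=R^2-\|x\|^2$, and let $f_2$ be a quadratic function with quadratic part $-x^TMx$. Suppose that both are nonnegative on the compact set $\mathcal F$, and that:*

- *(i) they have a common zero $\bar x$ at which their gradients are linearly independent, and all common zeros near $\bar x$ belong to $\mathcal F$;*
- *(ii) for some $\kappa\in\mathbb R$, the matrix $\kappa I-M$ has at least 40 positive and at least 40 negative eigenvalues.*

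*Then $\mathcal F$ contains the model.*

*Proof.* By (i), for small $\sigma>0$ there is a point $x^0$ with $f_1(x^0)=2\sigma^2$ and $f_2(x^0)=2\kappa\sigma^2$, and $x^0\to\bar x$ as $\sigma\to0$. Let $V$ be the orthogonal complement of the two gradients at $x^0$. For $e\in V$,

$$
f_1(x^0+e)=2\sigma^2-\|e\|^2,\qquad(f_2-\kappa f_1)(x^0+e)=e^T(\kappa I-M)e. \tag{16}
$$

Fix $\sigma$ so small that every common zero of $f_1$ and $f_2$ in $x^0+V$ belongs to $\mathcal F$.

The quadratic form $e^T(\kappa I-M)e$ on $V$ has at least 38 eigenvalues of each sign. Pairing orthonormal eigenvectors of opposite signs gives 38 planes. These planes are mutually orthogonal, both for the inner product and for the form. Each contains a unit vector on which the form takes any prescribed value near zero. By the spectral theorem, every quadratic form on $\mathbb R^{38}$ is therefore, up to a positive factor, the pullback of this form under a linear isometry $U:\mathbb R^{38}\to V$.

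Apply this to the form $ty+\tau^T\eta+s^T\zeta-w^2$ in the variables $(t,h_0,h)$, using the unscaled coordinates of Example 1. Let $E$ be the affine subspace of points $x^0+\sigma U(1,h_0,h)$. By (16), on $E$ we have

$$
f_1=\sigma^2(1-h_0^2-\|h\|^2),\qquad f_2-\kappa f_1=\sigma'Q(h) \tag{17}
$$

for some $\sigma'>0$.

Let $x'$ be the orthogonal projection of $x$ onto $E$, and let $\varphi(x)$ be the coordinate $h$ of $x'$. Put $f(x):=f_1(x)+f_2(x)+\|x-x'\|^2$. Property (a) follows from (17) by taking $h_0=\sqrt{1-\|h\|^2}$. For $x\in\mathcal F$ and $i=1,2$, compactness gives

$$
|f_i(x')|\le f_i(x)+C\|x-x'\|\le C\sqrt{f(x)} .
$$

Together with (17), this proves (b). ∎

### 5.1 The extended TRS with a general Hessian

**Theorem 2.** *In problem (1), suppose the SOC constraint holds strictly at one point of the sphere $\|x\|=R$ and is violated at another. Suppose also that $J$ satisfies (3). Then, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-accurate SDP relaxation has size at least $\varepsilon^{-1/600}$.*

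*Proof.* We apply Lemma 4 with $f_2(x):=(b^Tx-a)^2-\|Jx-c\|^2$, so that $M=J^TJ-bb^T$. By (3), we have $n\ge81$ and $\operatorname{rank}(M-\lambda I)\ge79$ for all $\lambda$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$. If $\lambda_{40}=\lambda_{n-39}$, then $M-\lambda_{40}I$ has rank at most 78, which is impossible. So (ii) holds for any $\kappa$ strictly between these two eigenvalues.

Next, let $\Sigma$ be the set of points on the sphere at which the gradients of $f_1$ and $f_2$ are dependent. Each such point solves $(M-\lambda I)x=J^Tc-ab$ for some $\lambda$. Thus $\Sigma$ lies in the union of a semialgebraic set of dimension at most one and finitely many affine subspaces of dimension at most $n-79$. It has codimension at least two in the sphere, so its complement is dense and connected.

The continuous function $b^Tx-a-\|Jx-c\|$ takes both signs on this complement, and hence vanishes at some $\bar x\notin\Sigma$. Moreover, $b^T\bar x-a>0$, since otherwise $\nabla f_2(\bar x)=0$. Every common zero of $f_1$ and $f_2$ near $\bar x$ is therefore feasible for (1). This verifies (i), and Theorem 1 completes the proof. ∎

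For $n\ge81$, condition (3) holds whenever $J^TJ$ has distinct eigenvalues. So in these dimensions Theorem 2 covers almost every instance of (1), and almost every instance of TTRS, in which the second constraint cuts the sphere.

### 5.2 The product of two balls

Burer and Anstreicher [7] study quadratic optimization over $\|x'\|\le1$, $\|x''\|\le1$. For objectives with only linear and bilinear terms, Hildebrand's description of the Lorentz-positive cone [12] gives an exact SDP of polynomial size. For general quadratic objectives, they use the same cone to strengthen the Shor relaxation. Our last result shows that no further strengthening of comparable size can achieve high accuracy.

**Corollary 1.** *Let $\mathcal F$ be the product of two Euclidean unit balls, each of dimension at least 40. For all sufficiently small $\varepsilon>0$, every $\varepsilon$-accurate SDP relaxation has size at least $\varepsilon^{-1/600}$.*

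*Proof.* Take $f_1=2-\|x'\|^2-\|x''\|^2$, $f_2=1-\|x'\|^2$ and $\kappa=1/2$. Every common zero is feasible, and the two gradients are independent there. Apply Lemma 4 and Theorem 1. ∎

## 6 Conclusions

Two convex quadratic constraints in a fixed dimension already separate polynomial-time solvability from SDP approximability. Computing $k$ digits of the optimal value takes time polynomial in $k$, while an SDP relaxation that delivers $k$ digits for every objective has size $2^{\Omega(k)}$. When the cone cuts the sphere, this happens unless the Hessians of the two norms are proportional up to a term of bounded rank.

The bound concerns relaxations whose feasible sets do not depend on the objective. It does not limit methods that generate constraints or branch for one objective at a time.

Several questions remain. Our argument says nothing about the case $J=I$ of [9]. The averaging in Section 3.1 needs a combination of the two constraints with many eigenvalues of each sign, and that case has none. Whether it has relaxations of size polynomial in $n$ and $\log(1/\varepsilon)$ is left open here, as is the smallest rank for which Theorem 2 holds. It would also be useful to know whether (1), for general $J$, always has relaxations of size polynomial in $n$ and $1/\varepsilon$.
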